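# Two Permanent Averages Can Overcome Inertia in Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Larson's normal-quadratic model, agents who see the average of all past actions learn at rate $\ln n$, and rate $n$ requires old actions to leave the average exponentially fast. We show that if signal errors have both a cohort-wide and an idiosyncratic component, no action needs to leave. Publishing exact all-time averages for odd and even cohorts separately restores rate $n$, and we compute the limiting constant. We also determine the largest constant attainable with finitely many averages whose composition is fixed in advance and whose exit rates vanish. Two averages with no exit attain it. Without idiosyncratic error this constant is zero, so adding noise to private signals can benefit all sufficiently late agents.

## 1 Introduction

We study how fast people can learn from statistics that never discard old decisions. Our setting is the population average model of Larson [7]. Cohorts arrive in sequence, and each agent combines a private signal with the mean action in a pool of predecessors. If the pool retains everyone, the precision of public information after $n$ cohorts is of order $\ln n$. Pooling the signals would give order $n$.

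With common preferences, Larson identifies two ways to close this gap. Old actions can be removed at an exponential rate, or agents can put more weight on their signals than is individually optimal. We ask how much can be achieved with neither.

Suppose the agency that keeps the record divides it in two. It reports the all-time average action of odd-numbered cohorts, and that of even-numbered cohorts. Each figure is about as stale as the original, since it gives its oldest and newest cohorts equal weight. Let $v_c>0$ be the variance of the signal error shared by a cohort, and $v_{ind}$ the variance of the error specific to an individual. Our first result (Proposition 1) is that whenever $v_{ind}>0$, public precision is asymptotic to

$$\frac{4v_{ind}}{(v_c+2v_{ind})^2}\,n .$$

We then ask how far any such reform can go. We allow any finite number of pools, with any deterministic schedule of entry, provided exit is uniform within each pool and its rate tends to zero. If $v_{ind}\le v_c$, long-run precision per cohort cannot exceed $4v_{ind}/(v_c+v_{ind})^2$ (Proposition 2). This bound is attained by taking the odd and even pools and moving one quarter of the first cohort from the former to the latter. If $v_{ind}>v_c$, two suitably composed permanent pools reproduce full information exactly (Proposition 3).

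The closest earlier work is Larson [7], which builds on Vives [9]. Larson's main results concern one statistic, and the presence of idiosyncratic error does not affect their rates (see his footnote 11). With two statistics, it decides whether rate $n$ is possible.

Our agents extract information by subtracting some actions from others. Eyster and Rabin [5] show that such anti-imitation is a general feature of rational learning. Dasaratha, Golub and Hak [3] show, with a changing state, that groups with different signal precisions let an observer filter out old information, so that better signals can worsen aggregation. Here all agents have the same precision, and the groups differ only in when they act. Dasaratha and He [4] bound the precision gained per generation in networks where individual actions are observed. Zhao [10] and Liu and Rahimian [8] study garbled records of discrete actions. We know of no earlier result giving rate $n$ from permanent averages in equilibrium in Larson's baseline model.

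Our proofs use the differential equation method of stochastic approximation, as in Benaïm [1]. The determinant accounting behind Proposition 2 is in the spirit of the conservation arguments of Bode [2] and Landauer [6].

Section 2 describes the model. Section 3 treats odd and even pools, Section 4 gives the bound and the records that attain it, and Section 5 concludes. Proofs are in Section 6.

## 2 The Model

Agents and signals are as in [7]. At each stage $n\ge1$, a unit mass of agents acts once. Agent $n_i$ has a diffuse prior on $\theta\in\mathbb R$ and minimizes the expectation of $(x_{n_i}-\theta)^2$. Her signal is

$$s_{n_i}=\theta+\varepsilon_n+\varepsilon_{n_i},\qquad \varepsilon_n\sim N(0,v_c),\quad \varepsilon_{n_i}\sim N(0,v_{ind}),$$

with all errors independent. We assume $v_c>0$ throughout and write $v=v_c+v_{ind}$. As in [7], individual errors average to zero over every portion of a cohort that we use. Each portion therefore has mean signal $s_n=\theta+\varepsilon_n$ and the same mean action $x_n$.

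A **record** consists of finitely many pools, which may overlap. After cohort $n$ acts, a uniformly chosen fraction $\delta_n^j$ of pool $j$ exits, and a fraction $h_n^j\in[0,1]$ of cohort $n$ joins it. These fractions are deterministic and commonly known, and some pool is nonempty at every stage. Cohort $n+1$ observes the mean action in each nonempty pool.

**Def.** A record is *slow* if $\delta_n^j\to0$ for every $j$. It is *permanent* if $\delta_n^j=0$ for all $j$ and $n$.

Larson's model PA has one pool and $h_n=1$. It is slow exactly when his pool is unbounded, that is, when exit is slower than exponential [7, Proposition 1].

**Def.** The *alternating record* with parameter $d\in[0,1]$ has two permanent pools. A fraction $(1+d)/2$ of cohort 1 joins the first pool, and the rest joins the second. Thereafter odd cohorts join the first pool and even cohorts join the second. We call $d=1$ the *parity record* and $d=\frac12$ the *balanced record*.

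## 3 Equilibrium

Results are stated in the original units. In derivations we rescale so that $v=1$, and write

$$r=v_c/v,\qquad \rho=v_{ind}/v=1-r.$$

Variances, covariances and independence are conditional on $\theta$.

Let $P_n$ be the vector of pool sizes after stage $n$. Let $X_n$ be the vector of pool totals (size times mean action), with covariance matrix $Q_n$. Observing the means is equivalent to observing $X_n$.

By induction, $X_n$ is linear in $s_1,\dots,s_n$ and has mean $\theta P_n$. The public posterior is therefore $N(m_n,\kappa_n)$, where $m_n$ is the best unbiased linear estimate of $\theta$ from $X_n$ and $\kappa_n$ is its variance. The residual $X_n-m_nP_n$ is independent of $m_n$.

We measure learning by the precision $\tau_n=1/\kappa_n$. Optimal behavior gives

$$x_n=(1-\alpha_n)m_{n-1}+\alpha_ns_n,\qquad \alpha_n=\frac1{1+\tau_{n-1}},\qquad \alpha_1=1. \tag{1}$$

We also write $y_n$ for the variance of the all-time average $(x_1+\dots+x_n)/n$.

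### 3.1 Benchmarks

Publishing the signals would give precision $n/v_c$, and no record can do better. In our normalization,

$$\kappa_n\ge r/n,\qquad \alpha_n\ge r/n. \tag{2}$$

Publishing only the all-time average gives $\tau_n\sim(2/v)\ln n$. More generally, every slow version of model PA has $\tau_n=o(n)$ [7, Proposition 2 and its proof].

### 3.2 The Speed of Learning from Odd and Even Cohorts

**Proposition 1** *Suppose $v_{ind}>0$. Under the parity record,*

$$\lim_{n\to\infty}\frac{\tau_n}{n}=\frac{4v_{ind}}{(v_c+2v_{ind})^2}.$$

*Moreover $y_n/\kappa_n\to2$, so the precision of the all-time average itself grows at rate $n$.*

For example, if $v_c=2v_{ind}$, the two averages asymptotically deliver half the precision of the complete history of signals.

The starting point is a simple law of motion.

**Lemma 1** *If $X_n=X_{n-1}+hx_n$ for a deterministic vector $h$, then*

$$Q_n=Q_{n-1}+\alpha_n\left(P_nP_n^\top-P_{n-1}P_{n-1}^\top\right)-\rho\alpha_n^2\,hh^\top. \tag{3}$$

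**Proof.** Independence of the residual gives $\operatorname{Cov}(X_{n-1},m_{n-1})=\kappa_{n-1}P_{n-1}$. Since $(1-\alpha_n)\kappa_{n-1}=\alpha_n$, equation (1) yields

$$\operatorname{Cov}(X_{n-1},x_n)=\alpha_nP_{n-1},\qquad \operatorname{Var}x_n=\alpha_n-\rho\alpha_n^2.$$

Expand $Q_n$ and use $P_n=P_{n-1}+h$. ∎

The mechanism is easiest to see in the balanced record. Dividing the difference of the pool totals by the difference of their sizes gives an unbiased statistic $Z_n$, which satisfies $Z_n=2x_n-Z_{n-1}$. By Lemma 1,

$$\operatorname{Var}Z_n=\operatorname{Var}Z_{n-1}-4\rho\alpha_n^2 .$$

A variance cannot become negative, so $\sum\alpha_n^2<\infty$ whenever $\rho>0$. This already rules out logarithmic learning.

Reaching rate $n$ takes more work, because agents choose how to combine the two averages and their choices feed back into both. The proof shows that the coefficients of the optimal combination eventually alternate in sign, and then analyzes the dynamics over pairs of stages.

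### 3.3 The Importance of Idiosyncratic Noise

Suppose, for intuition, that the public estimate were updated by $m_n=m_{n-1}+\pi(x_n-m_{n-1})$. When $\kappa_{n-1}$ is small, the gain in precision would be approximately

$$2\pi-r\pi^2 .$$

A single all-time average forces $\pi=1/n$, which gives Larson's logarithm. The statistic $Z_n$ corresponds to $\pi=2$. This value also requires no forgetting, since it reverses the signs of old weights without shrinking them.

The gain at $\pi=2$ is $4\rho$. An individual discounts her signal for idiosyncratic error that is absent from her cohort's mean. The cohort therefore underreacts to its collective information, and doubling its reaction is productive. If $\rho=0$, doubling overshoots by just enough to cancel the gain.

## 4 The Limits of Slow Records

Define

$$\Lambda=\begin{cases}4v_{ind}/v^2,& v_{ind}\le v_c,\\[2pt] 1/v_c,& v_{ind}>v_c.\end{cases}$$

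**Proposition 2** *Every slow record, with any finite number of pools, satisfies $\limsup_n\tau_n/n\le\Lambda$.*

**Proposition 3** *Suppose $v_{ind}>0$. The bound is attained by two permanent pools that partition the population.*

1. *If $v_{ind}\le v_c$, the balanced record gives $\tau_n/n\to4v_{ind}/v^2$.*
2. *If $v_{ind}>v_c$, let $A_n=n(-v_c/v_{ind})^n$ for $n\ge0$. Assign a fraction $\frac12[1+\eta(A_n-A_{n-1})]$ of cohort $n$ to the first pool and the rest to the second, with $\eta>0$ small enough that all fractions lie in $(0,1)$. Then $\tau_n=n/v_c$ for every $n$.*

A third pool therefore never improves the best attainable constant. Slow records can be asymptotically as good as full information if and only if $v_{ind}\ge v_c$.

The parity and balanced records differ only in where a quarter of the first cohort is filed. For $0<v_{ind}\le v_c$, that one decision multiplies long-run precision by $(1+\rho)^2$.

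Finally, an agent in cohort $n+1$ has expected loss $(\tau_n+1/v)^{-1}$. Propositions 1 and 2 thus imply the following.

**Corollary 1** *Fix $v_c$ and the parity record. For every $v_{ind}>0$, the ratio of a cohort $n$ agent's expected loss to her expected loss when $v_{ind}=0$ tends to zero.*

## 5 Concluding Remarks

With a single pool in model PA, the speed of learning is set by how fast old actions disappear. With two pools and idiosyncratic error, the way actions are filed can substitute for their disappearance. Propositions 2 and 3 give the exact extent of that substitution.

The constructions rely on exact reporting. By Lemmas 2 and 5 below, the gap between the odd and even averages has standard deviation of order $n^{-3/2}$. The record in Proposition 3(2) uses exponentially small differences. We have not analyzed reporting error, records that rotate through more than two pools (beyond the bound of Proposition 2), or nonlinear statistics.

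## 6 Proofs

Lemmas 2–6 concern an alternating record with any $d\in[0,1]$, and assume $\rho>0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $f\asymp g$ if $c\le f/g\le C$ for large $n$.

We use the sum and the difference of the two pools as coordinates. Then $P_n=(n,D_n)$, where $D_n=d$ for odd $n$ and $D_n=d-1$ for even $n$. Put $w_n=|D_n|$. Since $|\det(P_n,P_{n+1})|=n+w_n$, consecutive size vectors are linearly independent. For $n\ge2$,

$$P_{n-1}=(1-\gamma_n)P_{n+1}-\beta_nP_n,\qquad \gamma_n=\frac{2w_n}{n+w_n},\quad \beta_n=\frac{2(1-w_n)}{n+w_n}. \tag{4}$$

Define

$$e_n=\alpha_n^2(\kappa_{n-1}+r),\qquad \mu_n=\frac{\rho}{\kappa_{n-1}+r},$$

so that $\mu_ne_n=\rho\alpha_n^2$.

**Lemma 2** *(Equations of motion) We can write $X_n-m_nP_n=(a_nP_{n+1}+b_nP_n)\xi_n$, where $\xi_n$ is standard normal and $a_1=b_1=0$. For $n\ge2$, with $(a,b)=(a_{n-1},b_{n-1})$,*

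$$a_n=(1-\gamma_n)\sqrt{b^2+e_n},\qquad b_n=\hat b_n-\beta_n\sqrt{b^2+e_n},\qquad \hat b_n=\frac{ab+\mu_ne_n}{\sqrt{b^2+e_n}}, \tag{5}$$

$$\tau_n-\tau_{n-1}=\frac{1-R_n}{r+\kappa_{n-1}R_n},\qquad R_n=\frac{(a-\mu_nb)^2}{(1+\mu_n)^2(b^2+e_n)}. \tag{6}$$

**Proof.** At stage 1 the residual vanishes, and we take $\xi_1$ independent of all signals. For the inductive step, abbreviate $m_{n-1},\kappa_{n-1},\xi_{n-1},\mu_n,e_n$ by $m,\kappa,\xi,\mu,e$.

The variable $\zeta=x_n-m=\alpha_n(s_n-m)$ has variance $e$. The efficient combination of $m$ and $s_n$ is $m^*=m+(1+\mu)\zeta$. Its variance is $\kappa-(1+\mu)^2e$, and $(1+\mu)^2e=\kappa^2/(\kappa+r)$. The variables $m^*$, $\xi$ and $\zeta$ are independent.

From $X_n=X_{n-1}+(P_n-P_{n-1})x_n$ we obtain

$$X_n=(m^*+a\xi-\mu\zeta)P_n+(b\xi-\zeta)P_{n-1}.$$

The record reveals exactly these two coefficients. The first has mean $\theta$ and the second has mean zero.

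Let $\xi_n=(b\xi-\zeta)/\sqrt{b^2+e}$. Its covariance with the first coefficient is $\hat b_n$, so $m_n$ equals the first coefficient minus $\hat b_n\xi_n$. The residual is $(\hat b_nP_n+\sqrt{b^2+e}\,P_{n-1})\xi_n$, and (4) gives (5).

Next,

$$\hat b_n^2=a^2+\mu^2e-\frac{e(a-\mu b)^2}{b^2+e}. \tag{7}$$

Hence

$$\kappa_n=\operatorname{Var}m^*+a^2+\mu^2e-\hat b_n^2=\kappa+\frac{\kappa^2}{\kappa+r}(R_n-1),$$

which rearranges to (6). ∎

We record two consequences. The first coordinate of the residual gives

$$y_n=\kappa_n+\big((1+1/n)a_n+b_n\big)^2. \tag{8}$$

The product $p_n=a_nb_n$ satisfies

$$\frac{p_n}{1-\gamma_n}=p_{n-1}+\rho\alpha_n^2-\beta_n(b_{n-1}^2+e_n). \tag{9}$$

**Lemma 3** *We have $\sum\alpha_n^2<\infty$ and $y_n\to0$. Consequently $\sum\kappa_n^2<\infty$.*

**Proof.** Let $q_n$ be the variance of the second coordinate of $X_n$, and $\chi_n$ the covariance of the two coordinates. The first diagonal entry of (3) gives

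$$n^2y_n\le2\sum_{k\le n}k\alpha_k. \tag{10}$$

For $n\ge2$, with $\Delta D_n=D_n-D_{n-1}=\pm1$, the other entries give

$$\chi_n-\chi_{n-1}=n\alpha_n\Delta D_n+O(\alpha_n),\qquad q_n-q_{n-1}=(2d-1)\alpha_n\Delta D_n-\rho\alpha_n^2 .$$

Eliminating $\alpha_n\Delta D_n$ and summing by parts,

$$q_n+\rho\sum_{k\le n}\alpha_k^2\le C\Big(1+\frac{|\chi_n|}{n}+\sum_{k\le n}\frac{|\chi_k|}{k^2}+\sum_{k\le n}\frac{\alpha_k}{k}\Big).$$

Let $M$ be the maximum of the left side over $n\le N$. For $k\le N$, (10) and Cauchy–Schwarz give

$$y_k\le C\sqrt{M/k},\qquad |\chi_k|\le k\sqrt{y_kq_k}\le C(kM)^{3/4},\qquad \sum_{k\le N}\frac{\alpha_k}k\le C\sqrt M.$$

Thus $M\le C(1+M^{3/4}+M^{1/2})$, with $C$ independent of $N$. So $M$ is bounded, which proves the first two claims. Since $\kappa_n\le y_n\to0$, we have $\kappa_n\sim\alpha_{n+1}$, and the last claim follows. ∎

**Lemma 4** *(Eventual alternation) For all large $n$, $b_n>0$.*

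**Proof.** Suppose first that $n$ is large and $b=b_{n-1}\ge0$. With $a=a_{n-1}$, the right side of (9) is

$$b(a-\beta_nb)+e_n(\mu_n-\beta_n).$$

By (2) and (5), $a\ge c/n$. By (8), $b\le\sqrt{y_{n-1}}\to0$, so $\beta_nb=o(1/n)$. Also $\mu_n\to\bar\mu:=\rho/r>0$. The expression is therefore positive, and $b_n>0$. It remains only to exclude the possibility that $b_n<0$ for all large $n$.

In that case put $t_n=-b_n/a_n>0$ and $\hat t_n=(1-\gamma_n)t_n-\beta_n$. By (5),

$$\hat t_n+\mu_n=\frac{-b(a-\mu_nb)}{b^2+e_n}>0,\qquad\text{so}\qquad R_n=\frac{(\hat t_n+\mu_n)(1/t_{n-1}+\mu_n)}{(1+\mu_n)^2}.$$

Define $\Theta(t,\mu)=\min\{t+\mu,\ (1+\mu)^2/\mu\}$. For $t>0$ we have $(1/t+\mu)\,\Theta(t,\mu)\ge(1+\mu)^2$. Hence

$$R_n\ge R_n^*:=\frac{\Theta(\hat t_n,\mu_n)}{\Theta(t_{n-1},\mu_n)}.$$

The sequence $\phi_n=\ln\Theta(t_n,\bar\mu)$ is bounded. Both $\mu_n-\bar\mu$ and $1/n$ are $O(\kappa_{n-1})$. For $\mu$ near $\bar\mu$, the function $\Theta$ is Lipschitz, and it is constant in $t$ for large $t$. It follows that

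$$\ln R_n^*=\phi_n-\phi_{n-1}+O(\kappa_{n-1}).$$

In particular $R_n^*$ is bounded. The increment in (6) decreases in $R_n$, and $1-R\le-\ln R$. Therefore

$$\tau_n-\tau_{n-1}\le\frac{\phi_{n-1}-\phi_n}{r}+O(\kappa_{n-1}).$$

Summing and using Lemma 3 with Cauchy–Schwarz gives $\tau_n=O(\sqrt n)$. But then $\sum\kappa_n^2$ diverges, contradicting Lemma 3. ∎

**Lemma 5** *(Orders of magnitude) We have $\kappa_n\asymp y_n\asymp1/n$ and $a_n\asymp b_n\asymp n^{-1/2}$.*

**Proof.** *Upper bounds.* Rewrite (9) as

$$\rho\alpha_n^2=p_n-p_{n-1}+\frac{\gamma_n}{1-\gamma_n}p_n+\frac{\beta_n}{(1-\gamma_n)^2}a_n^2. \tag{11}$$

For large $n$, Lemma 4 and (8) show that $p_n$, $a_n^2$ and $b_n^2$ lie in $(0,y_n]$.

Let $B_n=\sum_{k\le n}k^2\alpha_k^2$. By (10), $k^2y_k\le2\sqrt{kB_n}$ for $k\le n$. Multiply (11) at stage $k$ by $k^2$ and sum by parts to obtain

$$\rho B_n\le C+n^2p_n+C\sum_{k\le n}ky_k\le C+C\sqrt{nB_n}.$$

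So $B_n=O(n)$ and $y_n=O(1/n)$. Together with (2), (8) and (11), this gives

$$\kappa_n\asymp y_n\asymp\alpha_n\asymp n^{-1},\quad e_n\asymp n^{-2},\quad a_n,b_n=O(n^{-1/2}),\quad |p_n-p_{n-1}|=O(n^{-2}).$$

*Lower bounds.* It suffices to bound $np_n$ away from zero. We show that for some small $\eta>0$, no large $n$ satisfies both $p_n\le\eta/n$ and $p_n\le p_{n-1}$. This is enough, because the positive sequence $np_n$ then either exceeds $\eta$ or increases at each large $n$. The constants below do not depend on $\eta$.

Suppose both inequalities hold. For small $\eta$, (11) forces $a_n^2\ge c/n$. For large $k$ we have $0<b_{k+1}\le\hat b_{k+1}$, so (5) and (7) give

$$a_{k+2}^2\le a_k^2+\frac{C}{k^2}-\frac{e_{k+1}(a_k-\mu_{k+1}b_k)^2}{b_k^2+e_{k+1}}. \tag{12}$$

Consider the stages $k\in[(1-\eta)n,n]$ with the same parity as $n$. Dropping the last term of (12) shows that $a_k^2\ge(c-C\eta)/n$. The bound on the increments of $p$ gives $p_k\le C\eta/n$. Hence $b_k\le C\eta n^{-1/2}$ for small $\eta$.

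For $n\ge\eta^{-2}$, the fraction subtracted in (12) is then at least $c/(\eta n)^2$. Summing (12) over these roughly $\eta n/2$ stages shows that the earliest one has

$$a_k^2\ge\frac{c/\eta-C\eta}{n}.$$

For small $\eta$ this contradicts $a_k^2\le C/n$. ∎

For even $n$, define

$$z_n=(L_n,U_n,\lambda_n)=\Big(n\kappa_n,\ n(a_n+b_n)^2,\ \frac{a_n-b_n}{a_n+b_n}\Big).$$

By Lemma 5, $z_n$ eventually stays in a compact box $\mathcal K\subset(0,\infty)^2\times(-1,1)$. Put

$$\sigma=\frac4{1-\lambda^2},\qquad g(\lambda)=\sigma\Big(1+r-\frac{r\sigma}2\Big).$$

**Lemma 6** *(Limiting dynamics) Every limit point of $z_n$ lies on a solution, defined for all real times and contained in $\mathcal K$, of*

$$\dot L=L-gL^2,\qquad \dot U=-U+gL^2,\qquad \dot\lambda=\lambda+2d-1-r\sigma\lambda\frac{L^2}U. \tag{13}$$

*Also $\tau_n-\tau_{n-1}=O(1)$.*

**Proof.** Write $(a,b,\kappa)$ for the values at stage $n-1$. By Lemma 5, equations (5) and (6) expand as

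$$a_n=b+\frac{r\kappa^2}{2b}-\frac{2w_nb}{n}+O(n^{-5/2}),$$

$$b_n=a+\frac{\rho\kappa^2}{b}-\frac{r\kappa^2a}{2b^2}-\frac{2(1-w_n)b}{n}+O(n^{-5/2}),$$

$$\tau_n-\tau_{n-1}=2\pi-r\pi^2+O(1/n),\qquad \pi=\frac{a+b}{b}.$$

The last line proves the final claim.

Now let $n$ be even, let $(a,b,\kappa)$ be the values at stage $n$, and put $S=a+b$. Applying the expansions twice gives, up to $O(n^{-5/2})$,

$$a_{n+2}-a=\kappa^2\Big[\frac\rho b-\frac{r(a^2-b^2)}{2ab^2}\Big]-\frac{2(1-d)S}{n},$$

$$b_{n+2}-b=\kappa^2\Big[\frac\rho a+\frac{r(a^2-b^2)}{2a^2b}\Big]-\frac{2dS}{n}.$$

We have $\sigma=S^2/(ab)$ and $\lambda^2\sigma=\sigma-4$. The two-stage changes in $S$ and in $a-b$ are therefore, respectively,

$$\frac{g\kappa^2}{S}-\frac{2S}n\qquad\text{and}\qquad \frac{(g-2r\sigma)\lambda\kappa^2}{S}+\frac{2(2d-1)S}{n}.$$

Up to $O(1/n)$, the two successive values of $\pi$ are $S/b$ and $S/a$. Their sum and their product both equal $\sigma$, so $\tau_{n+2}-\tau_n=2g+O(1/n)$. Altogether,

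$$z_{n+2}=z_n+\frac2nf(z_n)+O(n^{-2}),$$

where $f$ is the vector field in (13).

Interpolate $z_n$ linearly at the times $\ln n$. Along a convergent subsequence, shift time so that $\ln n$ becomes zero. The shifted paths are uniformly Lipschitz, so a further subsequence converges locally uniformly on $\mathbb R$. The errors $O(n^{-2})$ are summable, and hence the limit solves (13). ∎

### Proposition 1

Set $d=1$ and $g^*=g(\rho)=4\rho/(1+\rho)^2$. We show that the only solution of the kind described in Lemma 6 is the constant $(1/g^*,1/g^*,\rho)$.

On $\mathcal K$ we have $\dot\lambda\ge c-C\max(\lambda,0)$. If $\lambda$ were ever below $c/(2C)$, it would leave $\mathcal K$ in backward time. So $\lambda$ is positive and bounded away from zero.

Define

$$\ell=g^*L,\quad u=g^*U,\quad G(\lambda)=\frac{g(\lambda)}{g^*},\quad k(\lambda)=\frac{r\sigma\lambda}{g^*},\quad E(\lambda)=\frac{1+\lambda}{k(\lambda)}.$$

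The system becomes

$$\dot\ell=\ell-G\ell^2,\qquad \dot u=-u+G\ell^2,\qquad \dot\lambda=k\,(E-\ell^2/u).$$

The function $E$ is a positive multiple of $(1+1/\lambda)(1-\lambda^2)$, so it strictly decreases on $(0,1)$. Also $E(\rho)=1$.

The function $g$ is strictly concave in $\sigma$, which increases with $\lambda\ge0$, and $g(0)=4\rho>g^*$. Thus $G>1$ on $(0,\rho)$ and $G<1$ on $(\rho,1)$. It follows that $(1-G)(E-1)<0$ unless $\lambda=\rho$.

Put $M=\ell+u$, so that $\dot M=\ell-u$, and let

$$V=\frac1\ell-\ln u+\frac{3M}2+\frac2M+\int_\rho^\lambda\frac{1-G(x)}{k(x)}\,dx .$$

Differentiating,

$$\begin{aligned}\dot V&=2-\frac1\ell-\frac{\ell^2}u+\Big(\frac32-\frac2{M^2}\Big)(\ell-u)+(1-G)(E-1)\\ &=-\frac{(M-2)^2}{2M}-(\ell-u)^2\Big(\frac1u+\frac1{M^2\ell}\Big)+(1-G)(E-1).\end{aligned}$$

This is negative except at $(\ell,u,\lambda)=(1,1,\rho)$.

Along our solution, $V$ is bounded and monotone, and $\dot V$ is uniformly continuous. So $\dot V\to0$ in both time directions, and the solution tends to $(1,1,\rho)$ in both. Then $V$ is constant, and the solution is the rest point.

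By Lemma 6, $z_n\to(1/g^*,1/g^*,\rho)$. The one-stage expansions extend the limits of $n\kappa_n$ and $n(a_n+b_n)^2$ to odd $n$. Thus $\tau_n/n\to g^*$, and (8) gives $y_n/\kappa_n\to2$. In the original units the limit is $g^*/v=4v_{ind}/(v_c+2v_{ind})^2$. ∎

### Proposition 2

If $\rho>r$, the claim is (2). Assume $r\ge\rho\ge0$.

*Reduction to additive totals.* Choose $n_0$ such that $\delta_n^j<1$ for all $j$ and all $n>n_0$. Divide the total and the size of pool $j$ by $\prod_{n_0<k\le n}(1-\delta_k^j)$. This changes no one's information. For $n\ge n_0$ we then have $X_n=\sum_{k\le n}h_kx_k$ for fixed vectors $h_k$, and slowness gives $|h_k|\le e^{o(k)}$.

By (1), $(x_1,\dots,x_n)$ is an invertible triangular transformation of $(s_1,\dots,s_n)$. So the range of $Q_n$ is the span of $h_1,\dots,h_n$, which is constant from some stage $n_1\ge n_0$ onward. In orthonormal coordinates on this span, $Q_n$ is invertible for $n\ge n_1$, and $\tau_n=P_n^\top Q_n^{-1}P_n$. Since $\operatorname{Var}x_k\le1$,

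$$\ln\det Q_n\le o(n). \tag{14}$$

*One stage.* Fix $n>n_1$. Write $Q,P,\tau$ for the values at stage $n-1$, and put $\alpha=\alpha_n$, $h=h_n$ and $\Delta\tau=\tau_n-\tau$. Define

$$F=\alpha P^\top Q^{-1}h,\qquad H=\alpha^2h^\top Q^{-1}h\ge0,\qquad J=\frac{\det Q_n}{\det Q}>0.$$

Lemma 1 can be written in two ways:

$$Q_n=Q+\alpha(Ph^\top+hP^\top)+(\alpha-\rho\alpha^2)hh^\top,$$

$$Q_n-\alpha P_nP_n^\top=Q-\alpha PP^\top-\rho\alpha^2hh^\top.$$

Take determinants, using $\det(I+AB)=\det(I+BA)$ and $1-\alpha\tau=\alpha$. The two equations give

$$J=(1+F)^2+rH,\qquad J(1-\Delta\tau)=1-\rho(H+F^2).$$

Eliminating $H$ yields

$$1-r\Delta\tau=\psi^2,\qquad \psi=\frac{1+\rho F}{\sqrt J}.$$

Now $1+\rho F=r+\rho(1+F)$ and $|1+F|\le\sqrt J$. Hence

$$\psi\ge rJ^{-1/2}-\rho\ge(r-\rho)-\frac r2\ln J.$$

Because $r\ge\rho$,

$$\psi^2\ge2(r-\rho)\psi-(r-\rho)^2\ge(r-\rho)^2-r(r-\rho)\ln J.$$

Using $1-(r-\rho)^2=4r\rho$, we conclude that

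$$\Delta\tau\le4\rho+(r-\rho)\ln J.$$

The logarithms telescope. By (14), $\tau_n\le4\rho n+o(n)$, which is the claim. ∎

### Proposition 3

*Part 1.* Here $d=\frac12$ and $r\ge\frac12$. Take a solution as in Lemma 6 and put $W=\lambda U$. By (13),

$$\dot W=\lambda L^2\sigma\Big(1-\frac{r\sigma}2\Big),\qquad\text{and}\qquad 1-\frac{r\sigma}2\le1-\frac1{1-\lambda^2}\le-\lambda^2.$$

On $\mathcal K$, therefore, $\frac{d}{dt}W^2\le-cW^4$. If $W$ were ever nonzero, $W^2$ would be unbounded in backward time. So $\lambda\equiv0$ and $g\equiv4\rho$.

Then $T=1/L$ solves $\dot T=4\rho-T$, whose only solution bounded on $\mathbb R$ is $T\equiv4\rho$. Lemma 6 now gives $\tau_n/n\to4\rho$.

*Part 2.* Let $\omega=-r/\rho$, so $|\omega|<1$ and $A_n=n\omega^n$. The increments

$$A_n-A_{n-1}=\omega^n\,\frac{n-1+r}{r}$$

are bounded, so a suitable $\eta$ exists. Put $\Sigma_n=s_1+\dots+s_n$. We claim that the difference of the pool totals, $\eta\sum_{k\le n}(A_k-A_{k-1})x_k$, equals $\eta\omega^n\Sigma_n$.

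This holds at $n=1$. If it holds at $n-1$, cohort $n$ can recover $\Sigma_{n-1}$, which is sufficient for all past signals. By (1),

$$x_n=\frac{\Sigma_{n-1}+rs_n}{n-1+r}.$$

The new difference of totals, divided by $\eta$, is

$$\omega^{n-1}\Sigma_{n-1}+\omega^n\Big(\frac{\Sigma_{n-1}}r+s_n\Big)=\omega^n\Big(\frac{1-\rho}{r}\Sigma_{n-1}+s_n\Big)=\omega^n\Sigma_n.$$

The record therefore reveals $\Sigma_n$ at every stage, and $\tau_n=n/v_c$. ∎
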